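# Using a Maximum Principle for Policy Transfer Bounds in MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Castro & Precup (2010) showed that an action copied from the nearest state of a solved Markov Decision Process loses at most twice the bisimulation distance to that state. Their proof rests on a value function bound, which is established by iterating an operator and passing to the limit. In this paper, we prove the theorem in a few lines, with no iteration. We consider the largest amount $c$ by which a difference of values exceeds the distance, and one use of the Bellman equations gives $c\le\gamma c$. The argument also yields their other two transfer theorems. Finally, we use it to show that their pessimistic transfer rule satisfies the same bound over an entire trajectory.

## Introduction

An agent that has solved one Markov Decision Process (MDP) may wish to reuse the solution in another. A natural method is to match each new state with the most similar old state, and to take the action that was optimal there. Castro & Precup (2010) measure similarity with the bisimulation metric of Ferns et al. (2004). Their main result, Theorem 5, bounds the loss of the transferred action by twice the distance between the matched states.

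Their proof is brief because its main step, that the metric bounds differences of optimal values, is quoted from earlier work. This step contains a circularity. One would like to substitute the value functions into the linear program that defines the metric, but their feasibility is exactly the inequality to be proved. The usual remedy is to prove the inequality along a sequence of approximations, and to show that the sequence converges.

In this paper we remove the circularity by adding a constant to one value function. A large enough constant always makes the pair feasible, and discounting forces the smallest such constant to be at most zero. The proof uses only the Bellman equations and the equation defining the metric.

We begin with notation and earlier proofs, and then prove the main theorem. The subsequent sections treat its variants and a normalization issue in the original statement. We close by comparing the proofs.

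## Background

We consider a source MDP $M_1$ and a target MDP $M_2$. Each $M_i=\langle S_i,A_i,P_i,R_i\rangle$ has finitely many states and actions, next-state distributions $P_i(x,a)$ and real rewards $R_i(x,a)$. The discount factor $\gamma\in(0,1)$ is shared. We write $p\cdot u$ for the expectation of a function $u$ under a distribution $p$. The optimal values satisfy the Bellman equations

$$Q_i^*(x,a)=R_i(x,a)+\gamma P_i(x,a)\cdot V_i^*,\qquad V_i^*(x)=\max_a Q_i^*(x,a). \tag{1}$$

We fix an optimal deterministic policy $\pi^*$ of $M_1$. Throughout, $s$ ranges over $S_1$ and $t$ over $S_2$, and ties are broken arbitrarily.

Ferns et al. (2004, Theorem 5.1) prove the value function bound by induction on value iterates and metric iterates together. The idea of using values as a feasible solution of the linear program is theirs. Tao et al. (2025a; 2025b) carry out the same induction for two MDPs, with equal and with different action sets. The shortest argument we know is the coinductive one of Castro et al. (2021), given for a related on-policy distance. It shows that the bound holds for a large constant distance and is preserved by the metric operator, and then appeals to contraction of that operator.

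The devices we use instead are classical. Bounding a maximal error in terms of $\gamma$ times itself is common in dynamic programming (e.g., Singh & Yee, 1994), and the role of constant shifts goes back to Blackwell (1965). Maximizing a difference of two solutions minus a distance is the doubling of variables method for partial differential equations (e.g., Ishii & Lions, 1990). Luiro & Parviainen (2015) use comparisons of this kind for the dynamic programming equations of stochastic games. Our contribution is their application to bisimulation transfer, which we have not seen elsewhere.

## Bounding the transfer loss using bisimulation metrics

Let $d:S_1\times S_2\to\mathbb R$, and let $p$ and $q$ be distributions on $S_1$ and $S_2$. The Kantorovich distance is the value of the linear program (LP)

$$T_K(d)(p,q)=\max_{u,v}\ \{\,p\cdot u-q\cdot v\ :\ u(s)-v(t)\le d(s,t)\text{ for all }s,t\,\}. \tag{2}$$

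This is the standard program. Castro & Precup print it with the additional constraint $-1\le u\le1$, and we treat that version in a later section. The distance between state-action pairs is

$$D_d(s,a;t,b)=|R_1(s,a)-R_2(t,b)|+\gamma\,T_K(d)\big(P_1(s,a),P_2(t,b)\big).$$

When $A_1=A_2$, the bisimulation metric satisfies, by definition,

$$d_\sim(s,t)=\max_a D_{d_\sim}(s,a;t,a), \tag{3}$$

and the transferred policy is $\pi_\sim(t)=\pi^*(\arg\min_s d_\sim(s,t))$.

**Lemma 1.** *For any $d$, let $c=c(d)=\max_{s,t}\big(|V_1^*(s)-V_2^*(t)|-d(s,t)\big)$. Then for all $s,a,t,b$,*

$$|Q_1^*(s,a)-Q_2^*(t,b)|\le D_d(s,a;t,b)+\gamma c.$$

**Proof:** By the choice of $c$, the pairs $(V_1^*,\,V_2^*+c)$ and $(-V_1^*,\,-V_2^*+c)$ are feasible in (2). Hence $|p\cdot V_1^*-q\cdot V_2^*|\le T_K(d)(p,q)+c$. Subtract the Bellman equations for $Q_1^*(s,a)$ and $Q_2^*(t,b)$, and apply this with $p=P_1(s,a)$ and $q=P_2(t,b)$. □

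**Theorem 2.** (Theorem 5 of Castro & Precup, 2010) *For all $t\in S_2$,*

$$|Q_2^*(t,\pi_\sim(t))-V_2^*(t)|\le2\min_s d_\sim(s,t).$$

**Proof:** Let $c=c(d_\sim)$. By Lemma 1 and (3), the functions $Q_1^*(s,\cdot)$ and $Q_2^*(t,\cdot)$ differ by at most $d_\sim(s,t)+\gamma c$, and therefore so do their maxima $V_1^*(s)$ and $V_2^*(t)$. As this holds for all $s,t$, we get $c\le\gamma c$. Thus $c\le0$, and both differences are at most $d_\sim(s,t)$. Taking the state $s$ nearest to $t$ and $a=\pi^*(s)=\pi_\sim(t)$,

$$0\le V_2^*(t)-Q_2^*(t,a)=\big[V_2^*(t)-V_1^*(s)\big]+\big[Q_1^*(s,a)-Q_2^*(t,a)\big]\le2d_\sim(s,t).\qquad\square$$

This is the whole proof of the main theorem.

When the action sets differ, one uses the lax bisimulation metric of Taylor et al. (2009), which satisfies

$$d_L(s,t)=\max\Big\{\max_a\min_b D_{d_L}(s,a;t,b),\ \max_b\min_a D_{d_L}(s,a;t,b)\Big\}.$$

Thus every action at either state has a *match* at the other, meaning that the pair satisfies $D_{d_L}(s,a;t,b)\le d_L(s,t)$. At $t$, the policy $\pi_L$ finds the nearest $s$ under $d_L$ and takes the action $b$ minimizing $D_{d_L}(s,\pi^*(s);t,b)$.

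**Theorem 3.** (Theorem 6 of Castro & Precup, 2010) *For all $t\in S_2$,*

$$|Q_2^*(t,\pi_L(t))-V_2^*(t)|\le2\min_s d_L(s,t).$$

**Proof:** Let $c=c(d_L)$. Given $s$ and $t$, form a pair $(a,b)$ from an optimal action at the state of larger value and a match at the other state. By Lemma 1,

$$|V_1^*(s)-V_2^*(t)|\le|Q_1^*(s,a)-Q_2^*(t,b)|\le d_L(s,t)+\gamma c.$$

Hence $c\le\gamma c$, so $c\le0$. If $s$ is the state selected for $t$, then $\pi_L(t)$ matches $\pi^*(s)$. By $c\le0$ and Lemma 1, both $V_2^*(t)$ and $Q_2^*(t,\pi_L(t))$ are within $d_L(s,t)$ of $V_1^*(s)=Q_1^*(s,\pi^*(s))$. □

## Restricting the source to optimal actions

To save computation, Castro & Precup also consider

$$d_\approx(s,t)=\max_b D_e(s,\pi^*(s);t,b).$$

Their displayed definition has $e=d_L$, while the proof of their Lemma 7 uses the recursive version $e=d_\approx$. We cover both. The bound holds for every target action, as their Corollary 8 also implies, and so in particular for the transferred one.

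**Theorem 4.** (Theorem 10 of Castro & Precup, 2010) *For all $t\in S_2$ and $b\in A_2$,*

$$|Q_2^*(t,b)-V_2^*(t)|\le2\min_s d_\approx(s,t).$$

**Proof:** Lemma 1 gives $|V_1^*(s)-Q_2^*(t,b)|\le d_\approx(s,t)+\gamma c(e)$ for all $s,t,b$. If $e=d_L$, we have already shown that $c(e)\le0$. If $e=d_\approx$, choosing $b$ optimal at $t$ gives $c(e)\le\gamma c(e)$, so again $c(e)\le0$. Therefore, for every $s$, all action values at $t$, including $V_2^*(t)$, lie within $d_\approx(s,t)$ of $V_1^*(s)$. □

## Pessimistic approach

The preceding theorems concern one transferred action followed by optimal behavior. For an agent that follows $\pi_\sim$ forever, Tao et al. (2025a) bound the loss by $\frac{2}{1-\gamma}\max_t\min_s d_\sim(s,t)$. We now show that a different choice of source state avoids both the factor $1/(1-\gamma)$ and the maximum over $t$.

Let $d$ be $d_\sim$, $d_L$ or the recursive version of $d_\approx$. Following the rule in Algorithm 2 of Castro & Precup, put

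$$s_t=\arg\max_s\big(V_1^*(s)-d(s,t)\big),\qquad \pi(t)=\arg\min_b D_d(s_t,\pi^*(s_t);t,b).$$

For each of the three metrics, the defining equation gives

$$D_d(s_t,\pi^*(s_t);t,\pi(t))\le d(s_t,t). \tag{4}$$

Let $V_2^\pi$ be the value of following $\pi$ in $M_2$, so that $V_2^\pi(t)=R_2(t,\pi(t))+\gamma P_2(t,\pi(t))\cdot V_2^\pi$.

**Theorem 5.** *For all $t\in S_2$, $\;V_2^*(t)-V_2^\pi(t)\le2\min_s d(s,t)$.*

**Proof:** Let $m=\max_{s,t}\big(V_1^*(s)-V_2^\pi(t)-d(s,t)\big)$, so that $(V_1^*,\,V_2^\pi+m)$ is feasible in (2). By the definition of $s_t$, the maximum is attained at some pair $(s_t,t)$. Subtracting the Bellman equations of $\pi^*$ at $s_t$ and of $\pi$ at $t$, and using (4), we obtain

$$m+d(s_t,t)=V_1^*(s_t)-V_2^\pi(t)\le D_d(s_t,\pi^*(s_t);t,\pi(t))+\gamma m\le d(s_t,t)+\gamma m.$$

Hence $m\le0$. We showed above that $c(d)\le0$, so for all $s$ and $t$,

$$V_2^\pi(t)\ge V_1^*(s)-d(s,t)\ge V_2^*(t)-2d(s,t).\qquad\square$$

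## Bounded variables in the linear program

We return to the constraint $-1\le u\le1$ printed by Castro & Precup. It descends from a similar constraint of Ferns et al. (2004), who normalize their rewards.

Our proofs remain valid with this constraint whenever the values of $V_1^*$ lie in an interval of length 2. Before forming each feasible pair, subtract the midpoint of that interval from both value functions. This places $u$ in $[-1,1]$ and changes neither the objective nor the differences $u(s)-v(t)$. In particular, we cover normalized rewards in $[0,1-\gamma]$. We also cover every case in which $(V_1^*,V_2^*)$ is feasible for the printed LP, which the original proof requires.

If the constraint is kept and the values are unrestricted, the statement is false, as the following example shows. Let $\gamma=0.9$. Both MDPs have a start state $x$ with reward 0, an absorbing state $g$ with reward 1 per step, and an absorbing state $z$ with reward 0. In $M_1$, action $a$ leads from $x$ to $g$ and action $b$ leads from $x$ to $z$. In $M_2$ the two are exchanged. The policy $\pi^*\equiv a$ is optimal in $M_1$, and the transferred action loses 9 at $x$.

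Equation (3) gives $d_\sim(g,g)\le\gamma d_\sim(g,g)$, so $d_\sim(g,g)=0$, and likewise $d_\sim(z,z)=0$. Every feasible pair therefore has $v(g)\ge u(g)\ge-1$ and $v(z)\ge u(z)\ge-1$. Both LPs in the equation for $d_\sim(x,x)$ then have value at most 2, so $2d_\sim(x,x)\le4\gamma=3.6<9$.

Thus, for arbitrary rewards, the theorem should be read with the standard program (2), and Theorem 2 proves it in that generality.

## Discussion and future work

All the proofs discussed here bound a Bellman backup by the transition term of the metric. They differ in what else they need.

| Proof of the value bound | Auxiliary sequences | Base case, induction and limit | Convergence results used |
|---|---|---|---|
| Ferns et al. (2004); Tao et al. (2025a; 2025b) | values and metrics | yes | value iteration and metric iteration |
| Coinduction, as in Castro et al. (2021) | metrics | yes, within the coinduction principle | contraction of the metric operator |
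| This paper | none | no | none |

In our proof, the implication $c\le\gamma c\Rightarrow c\le0$ replaces all of these steps. The same backup also bounds the action values, for which Castro & Precup need a second computation (their Lemma 4). We use neither LP duality nor any metric axiom for $d_\sim$. The statement of the theorem presupposes that $d_\sim$ exists, but our proof does not depend on how it is constructed, and applies to any solution of (3).

We have not treated the existence of bisimulation metrics for options (their Theorem 13), which is a separate result. It would be interesting to obtain a trajectory bound like our Theorem 5 in that setting, where the discounted transition probabilities of two options can have different total mass.
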